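# Limit Cycles of POCS for Randomly Oriented Inconsistent Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the method of successive projections (POCS) for $m$ inconsistent convex constraints on signals of length $N$. The constraint sets are rotated independently and uniformly at random, $m$ is fixed, and the results hold with probability $1-O(1/N)$. For $m\ge3$, limit cycles have no general variational characterization. We show that, for uniformly bounded sets, their shape is asymptotically that of a cycle between $m$ bodies of revolution in $\mathbb R^m$. If $m\ge 3$ and a system of $m+1$ scalar equations has a nondegenerate solution, each point of the cycle is the projection of a white noise of known power, up to an error $O((\ln N)^3/\sqrt N)$. POCS then attains this accuracy at a linear rate independent of $N$ and, up to the same error, the cycle point of least energy is within a factor 12 of the least-squares optimum. For rotated copies of one bounded set, the factor 12 holds asymptotically at every point of the cycle without the nondegeneracy assumption, whereas special orientations give a factor of order $m^2$.**

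***Index Terms*—Convex feasibility problem, hard constraint, inconsistent constraints, limit cycle, POCS, random orientation.**

## I. Problem Statement

Signals are points of $\mathcal H=\mathbb R^N$, whose scalar product, norm, and distance are written $\langle\cdot\mid\cdot\rangle$, $\|\cdot\|$, and $d$. A *white noise* is a centered Gaussian vector with covariance $\mathrm{Id}/N$. For a random signal $X$, we put $[\![X]\!]=(\mathsf E\|X\|^2)^{1/2}$. Indices in $I=\{1,\dots,m\}$, $m\ge2$, are read modulo $m$, and $(e_i)_{i\in I}$ is the canonical basis of $\mathbb R^m$. Finally, $\varepsilon_N=(\ln N)^3/\sqrt N$.

Let $(S_i)_{i\in I}$ be nonempty closed convex sets with projectors $(P_i)_{i\in I}$. The violation of these constraints, and its least value, are

$$\Psi=\sum_{i\in I}d(\cdot,S_i)^2,\qquad \Psi^\star=\inf_{x\in\mathcal H}\Psi(x).\tag{1}$$

Suppose that the sets have no common point and that membership in $S_m$ is mandatory. Two approaches are in use.

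- **Hard-constrained least squares** [7]: Given positive weights with $\sum_{i<m}w_i=1$, one minimizes $\Phi^\triangle=\frac12\sum_{i<m}w_id(\cdot,S_i)^2$ over $S_m$. The solutions are the fixed points of $P_m\circ\sum_{i<m}w_iP_i$. The optimal value is denoted by $\alpha^\star$.
- **POCS** [13]: One iterates $T=P_m\circ\cdots\circ P_1$. If $T$ has a fixed point, the successive projections converge to a *cycle*, i.e., a family such that

$$(\forall i\in I)\quad x_i=P_ix_{i-1}.\tag{2}$$

Combettes and Bondon [7] compare the two approaches on a pulse design problem. They stress that nothing forces the POCS signal $x_m$ to lie near the other sets, although in their experiment it misses $\alpha^\star$ by only 25%. This raises two questions: which signal does POCS produce, and how good is it? The differences $x_i-x_{i-1}$ are known to be the same for all cycles (see [1]). However, for $m\ge3$, there is no function of $m$ points, independent of the sets, whose minimizers over $S_1\times\cdots\times S_m$ are the cycles [3].

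We address both questions for mutually incoherent constraints, modeled as in [2] and [15] by

$$(\forall i\in I)\quad S_i=U_i^\top C_i.\tag{3}$$

Here the $U_i$ are independent Haar-distributed orthogonal matrices. Each $C_i$ is a nonempty closed convex set, other than a singleton or $\mathcal H$, with projector $Q_i$.

For cones, the threshold at which the sets (3) cease to share a ray is known [2], [15]. Random convex programs have been analyzed by min-max comparison for Gaussian matrices [17], and by message passing for rotationally invariant matrices and separable functions [11]. Message passing with nonseparable maps is tracked over a fixed number of iterations in [10]. These results do not cover (2), which in general is neither a minimization problem nor strongly monotone. We know of no earlier description of the cycles of general convex sets in this model.

Section II reduces the shape of the cycle to a problem in $\mathbb R^m$. Section III contains the main results, on the cycle itself and on its proximity to the constraints. An example is solved in closed form in Section IV, and Section V gathers some remarks. Proofs are in Appendix A.

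## II. Mathematical Analysis

### A. The Reduced Problem

Let $W$ be an irreducible stochastic $m\times m$ matrix. An *equilibrium* of $(S_i)_{i\in I}$ is a family such that

$$(\forall i\in I)\quad x_i=P_i\Big(\sum_{j\in I}W_{ij}x_j\Big).\tag{4}$$

Cycles correspond to $W_{i,i-1}=1$.

Let $\nu$ be a white noise. The *profile* $\Pi_i\subset\mathbb R^2$ of $C_i$ is the closure of the set of pairs $(t,\rho)$ for which some square integrable $C_i$-valued function $y$ of $\nu$ satisfies

$$\mathsf E\langle y\mid\nu\rangle\ge t,\qquad [\![y-(\mathsf E\langle y\mid\nu\rangle)\nu]\!]\le\rho.\tag{5}$$

This convex set records how faithfully $C_i$ can reproduce a white noise. The *reduced sets* are

$$\bar S_i=\big\{\xi\in\mathbb R^m\ \big|\ \big(\|\xi-\xi(i)e_i\|,\ \xi(i)\big)\in\Pi_i\big\}.\tag{6}$$

They are deterministic closed convex sets of revolution about mutually orthogonal axes.

*Theorem 1:* Suppose that the sets $C_i$ lie in the unit ball, and let $\varepsilon>0$. Both $(S_i)_{i\in I}$ and $(\bar S_i)_{i\in I}$ have equilibria. There is a constant $c$, depending only on $W$ and $\varepsilon$, such that, with probability at least $1-c/N$, every equilibrium $(x_i)$ of the first family and every equilibrium $(\xi_i)$ of the second satisfy

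$$(\forall i,j\in I)\quad\big|\,\|x_i-x_j\|-\|\xi_i-\xi_j\|\,\big|\le\varepsilon.\tag{7}$$

### B. Application to the Hard-Constrained Problem

Take $W_{im}=1$ and $W_{mi}=w_i$ for $i<m$. Then (4) says that $x_m$ solves the hard-constrained problem and that $x_i=P_ix_m$. Hence $\alpha^\star=\frac12\sum_{i<m}w_i\|x_i-x_m\|^2$, and Theorem 1 supplies the benchmark for POCS.

*Proposition 1:* Suppose that the sets $C_i$ lie in the unit ball, and let $\varepsilon>0$. With probability at least $1-c/N$, where $c$ depends only on the weights and $\varepsilon$, $\alpha^\star$ is within $\varepsilon$ of the optimal value of the same problem for the reduced sets.

## III. The Limit of POCS

### A. State Equations

For $\sigma\ge0$, set

$$t_i(\sigma)=\mathsf E\langle\nu\mid Q_i(\sigma\nu)\rangle,\qquad\rho_i(\sigma)=[\![Q_i(\sigma\nu)-t_i(\sigma)\nu]\!].\tag{8}$$

For $\sigma>0$, $t_i(\sigma)/\sigma$ is the gain and $\rho_i(\sigma)$ the distortion level in the Bussgang decomposition [5] of $Q_i$. The gain is the mean normalized trace of the Jacobian of $Q_i$, and it lies in $]0,1[$ because $C_i$ is neither a singleton nor $\mathcal H$. As $Q_i$ is idempotent, it follows that $\rho_i(\sigma)>0$.

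Given $\sigma_1,\dots,\sigma_m>0$ and $\Lambda\in[0,1[$, put

$$\begin{gathered}\delta_i=t_i(\sigma_i)/\sigma_i,\qquad\kappa_i=1-\delta_i,\qquad\rho_i=\rho_i(\sigma_i),\\ \lambda_i=\delta_i+\Lambda\kappa_i,\qquad\Gamma_{ij}=\lambda_{j+1}\lambda_{j+2}\cdots\lambda_i,\qquad\Gamma_{jj}=1.\end{gathered}\tag{9}$$

The *state equations* for these $m+1$ unknowns are

$$\Lambda=\prod_{i\in I}\lambda_i,\qquad(\forall i\in I)\quad\delta_i^2\sigma_i^2=\sum_{j\ne i}\Gamma_{ij}^2\rho_j^2.\tag{10}$$

The first is the extinction equation of a branching process with mean offspring $\sum_i\kappa_i$. It has a root in $[0,1[$ exactly when $\sum_i\kappa_i>1$.

*Proposition 2:* If the sets $C_i$ are bounded and the reduced sets have no common point, then (10) has a solution.

*Theorem 2:* Let $m\ge3$ and $\varepsilon\in\,]0,1[$. Suppose that (10) has a solution such that

$$\begin{gathered}(\forall i\in I)\quad\varepsilon\le\sigma_i\le1/\varepsilon,\qquad\sum_{i\in I}\kappa_i\ge1+\varepsilon,\\ \min\{\kappa_i,\rho_i\}\ge\varepsilon\ \text{ for at least three indices } i.\end{gathered}\tag{11}$$

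On an extension of the probability space, there exist independent white noises $(\nu_{jl})_{j\ne l}$ with the following property. Set

$$h_j=\delta_j^{-1}\sum_{l\ne j}\Gamma_{jl}\rho_l\nu_{jl},\qquad r_j=Q_jh_j-\delta_jh_j.\tag{12}$$

Then, for constants $c$ and $q<1$ depending only on $m$ and $\varepsilon$, the following hold with probability at least $1-c/N$.

i) Cycles exist, and every cycle satisfies

$$(\forall i,j\in I)\quad\Big\|U_jx_i-\Gamma_{ij}r_j-\sum_{l\ne j}\Gamma_{il}\rho_l\nu_{jl}\Big\|\le c\,\varepsilon_N.\tag{13}$$

ii) For every cycle, every $x$ with $\|x\|\le1/\varepsilon$, and every $n\in\mathbb N$, $\|T^nx-x_m\|\le c(q^n+\varepsilon_N)$.

For $i=j$, (13) reads $U_jx_j\approx Q_jh_j$. Thus, in its own coordinates, each point of the cycle is the projection of a white noise of amplitude $\sigma_j$. For $i\ne j$, (13) and Gaussian concentration give the violation of every other constraint:

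$$d(x_i,S_j)=\mathsf E\,d\Big(\Gamma_{ij}r_j+\sum_{l\ne j}\Gamma_{il}\rho_l\nu_{jl},\ C_j\Big)+O(\varepsilon_N).\tag{14}$$

The sets need not be smooth, strictly convex, bounded, or of product form.

Every solution of (10) satisfies (11) for some $\varepsilon>0$, so what matters is that $\varepsilon$ stay away from $0$ as $N$ grows. This is automatic for blockwise constraints such as amplitude masks. Indeed, if $C_i=N^{-1/2}(K_i\times\cdots\times K_i)$, where $K_i$ is a fixed compact convex set, then (10) does not depend on $N$. For $m\ge3$, either it has a solution and Theorem 2 applies, or it has none and, by Proposition 2 and Theorem 1, the diameter of the cycles tends to $0$ in probability.

### B. Application to Proximity Functions

For special orientations, the warning of [7] is justified. Let $x_1,\dots,x_m$, $m\ge3$, be the vertices of a regular polygon inscribed in a unit circle centered at $0$. Let $S_i$ be the intersection of the unit ball with the hyperplane through $x_i$ orthogonal to $x_i-x_{i-1}$. These sets are rotated copies of one another, and $(x_i)$ is a cycle. Since $\Psi(x_l)\ge m/2$ and $\Psi(0)=m\sin^2(\pi/m)$,

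$$(\forall l\in I)\quad\Psi(x_l)\ge\frac{m^2}{2\pi^2}\Psi^\star.\tag{15}$$

For most orientations, POCS does much better.

*Theorem 3:* Let $\varepsilon\in\,]0,1[$. Each assertion below holds with probability at least $1-c/N$, where $c$ depends only on $m$ and $\varepsilon$.

i) If the sets $C_i$ lie in the unit ball, every point of every cycle satisfies $\Psi(x_l)\le4(m-1)\Psi^\star+\varepsilon$.

ii) Under the hypotheses of Theorem 2, every point $x_l$ of least norm in a cycle satisfies

$$\Psi(x_l)\le12\,\Psi^\star+c\,\varepsilon_N.\tag{16}$$

iii) If $m\ge3$ and $C_1=\cdots=C_m$ lies in the unit ball, every point of every cycle satisfies $\Psi(x_l)\le12\,\Psi^\star+\varepsilon$.

With equal weights, $\Psi=2(m-1)\Phi^\triangle$ on $S_m$, and iii) gives $\Phi^\triangle(x_m)\le12\,\alpha^\star+\varepsilon$. The choice of the point in ii) matters. If $C_1$ is a tiny ball near the unit sphere and the other sets are tiny balls around $0$, then $\Psi(x_1)\approx m-1$ while $\Psi^\star\le1$. In particular, the order $m$ in i) cannot be improved.

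## IV. Example: Affine Constraints

Let $m\ge3$, fix $\kappa\in\,]1/m,1[$, and let each $C_i$ be an affine subspace of codimension $\kappa N$ at distance 1 from the origin. Its gain is $\delta=1-\kappa$, and $\rho_i(\sigma)^2=1+\delta\kappa\sigma^2$. The state equations have a solution independent of $i$ and $N$, determined by

$$1+\lambda+\cdots+\lambda^{m-1}=\frac1\kappa,\qquad\Lambda=\lambda^m,\qquad\rho^2=\frac{1+\lambda}{1-\Lambda}.\tag{17}$$

By (13), for $0\le k<m$,

$$U_jx_{j+k}=\lambda^kQ_jh_j+(1-\Lambda)\rho\sum_{i=1}^k\lambda^{k-i}\nu_{j,j+i}+O(\varepsilon_N).$$

Taking the component normal to $C_j$, and using $\kappa(1-\Lambda)^2\rho^2=1-\lambda^2$, we obtain

$$d(x_{j+k},S_j)^2=(1-\lambda^k)^2+(1-\lambda^{2k})+O(\varepsilon_N)=2(1-\lambda^k)+O(\varepsilon_N).\tag{18}$$

Hence $\Psi(x_l)\to2(m-1/\kappa)$ in probability.

The optimum can be computed directly. Given the directions of the $S_i$, their offsets are independent uniform unit vectors in the normal spaces. The stacked offsets lie in a space of dimension $m\kappa N$, and $\Psi^\star$ is their squared distance to a subspace of dimension $N$. It concentrates around its mean $m-1/\kappa$. Thus POCS asymptotically loses exactly a factor 2, or 3 dB, for all such $m$ and $\kappa$.

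## V. Concluding Remarks

Under (11), each constraint sees the distortions introduced by the others as independent white noises, and the cycle is the state in which their powers balance. Stability comes from the inconsistency itself. The inequality $\sum_i\kappa_i>1$ confines any common flat direction of the sets to the span of the $m$ distortions, and three active constraints exclude it from that span.

The results have limits. Apart from the factors in Theorem 3, the dependence of the constants on $m$ has not been tracked. The factor 12 has not been optimized, and Section IV shows that in (16) it cannot go below 2. When (11) fails, we determine the shape of the cycle but not its position. Finally, deterministic changes of basis, such as the Fourier transform used in [7], are not covered.

## Appendix A: Proofs

Implied constants depend only on $W$ and $\varepsilon$. We take $N$ large, since small values can be absorbed in $c$. A *noise* is a deterministic linear combination of the members of a given family of independent white noises.

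Let $h$ be a noise with $[\![h]\!]=\sigma$, let $t_i(\sigma)=\delta\sigma$, and let $r=Q_ih-\delta h$ be its distortion. Every noise $h'$ is the sum of a multiple of $h$ and a noise independent of $h$. Therefore

$$[\![r]\!]=\rho_i(\sigma),\qquad\mathsf E\langle r\mid h'\rangle=0.\tag{A1}$$

If $[\![h']\!]=\sigma$ and $r'$ is the distortion of $h'$, firm nonexpansiveness of $Q_i$ and (A1) give

$$[\![Q_ih-Q_ih']\!]^2\le\delta[\![h-h']\!]^2,\qquad[\![r-r']\!]^2\le\delta(1-\delta)[\![h-h']\!]^2.\tag{A2}$$

Set $\eta_N=(\ln N)/\sqrt N$. A real $O(1)$-Lipschitz function of independent white noises has variance $O(1/N)$. It is within $O(\eta_N)$ of its mean, except with probability at most $2e^{-(\ln N)^2/2}$ [14]. Hence, if $X$ and $Y$ are $\mathcal H$-valued $O(1)$-Lipschitz functions with $[\![X]\!],[\![Y]\!]=O(1)$, polarization yields

$$\|X\|=[\![X]\!]+O(\eta_N),\qquad\langle X\mid Y\rangle=\mathsf E\langle X\mid Y\rangle+O(\eta_N).\tag{A3}$$

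We use polynomially many such estimates, so that all of them hold *with high probability*, meaning $1-O(1/N)$.

### A. States

Fix $\gamma\in\,]0,1]$ and $\lambda\in[0,1]^m$. Since $W$ is irreducible, the system

$$\Gamma_{jj}=1,\qquad\Gamma_{ij}=\lambda_i\gamma(W\Gamma)_{ij}\quad(i\ne j)\tag{A4}$$

has a unique solution. Its entries are hitting probabilities of a killed Markov chain and lie in $[0,1]$. Put $\beta_i=1-\gamma(W\Gamma)_{ii}\ge1-\gamma$. If $\beta_i>0$, put

$$\ell_i=\lambda_i+\frac{1-\lambda_i}{\beta_i},\quad\delta_i=\frac{\lambda_i}{\ell_i},\quad\kappa_i=1-\delta_i,\quad H_{ii}=0,\quad H_{ij}=\ell_i\gamma(W\Gamma)_{ij}\ \ (j\ne i).$$

Then $0\le H_{ij}\le1/\beta_i$, and

$$\Gamma_{ij}=\delta_iH_{ij}\ \ (j\ne i),\qquad\gamma(W\Gamma)_{ij}=(1-\beta_i)\Gamma_{ij}+\beta_iH_{ij}\ \ (j\in I).\tag{A5}$$

We call $(\lambda,\sigma)$ a *state* if all $\beta_i$ are positive and, with $\rho_j=\rho_j(\sigma_j)$,

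$$(\forall i\in I)\quad t_i(\sigma_i)=\delta_i\sigma_i,\qquad\sigma_i^2=\sum_jH_{ij}^2\rho_j^2.\tag{A6}$$

For POCS with $\gamma=1$, $\Gamma_{ij}$ is the product in (9). With $\Lambda=\prod_i\lambda_i$, we have

$$\beta_i=1-\prod_{j\ne i}\lambda_j,\qquad\ell_i=\frac{1-\Lambda}{\beta_i},\qquad\kappa_i=\frac{1-\lambda_i}{1-\Lambda}.\tag{A7}$$

Hence the states with all $\sigma_i>0$ are exactly the solutions of (10). Moreover $H_{i,i-1}=\ell_i\ge1$, so that $\sigma_i\ge\rho_{i-1}$.

*Lemma 1:* Let the sets $C_i$ lie in the unit ball, and let $\bar P_i$ be the projector onto $\bar S_i$. The system $\xi_i=\bar P_i(\gamma\sum_jW_{ij}\xi_j)$ has a solution with all $\xi_i\in[0,1]^m$. Every such solution has the form $\xi_i=\sum_j\Gamma_{ij}\rho_je_j$ with $\lambda,\rho\in[0,1]^m$. If $\beta_i>0$, then $\sigma_i=(\sum_jH_{ij}^2\rho_j^2)^{1/2}$ satisfies $t_i(\sigma_i)=\delta_i\sigma_i$ and $\rho_i(\sigma_i)=\rho_i$, and $\sigma_i=0$ implies $\lambda_i=0$.

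*Proof:* Let $\sigma\ge0$, let $(t_0,\rho_0)=(t_i(\sigma),\rho_i(\sigma))\in\Pi_i$, and let $y$ satisfy (5). Take expectations in $\langle\sigma\nu-Q_i(\sigma\nu)\mid y-Q_i(\sigma\nu)\rangle\le0$. Since $t_0\le\sigma$, Cauchy–Schwarz gives $(\sigma-t_0)(t-t_0)-\rho_0(\rho-\rho_0)\le0$. Thus

$$(t_i(\sigma),\rho_i(\sigma))\ \text{ is the projection of }(\sigma,0)\text{ onto }\Pi_i.\tag{A8}$$

If $(t,\rho)\in\Pi_i$, then $\rho\ge0$, and $\Pi_i$ contains $(t',\rho)$ for $t'\le t$, as well as $(t,\min\{\rho,1\})$. It also contains $(0,\rho)$, as one sees by replacing $y$ with $\mathsf Ey$. Hence the projection of a point $(\tau,s)\in[0,+\infty[\,\times[0,1]$ lies in $[0,\tau]\times[0,1]$.

On the cube, $\bar P_i$ therefore resets the $i$th coordinate to a value in $[0,1]$ and multiplies the others by a common factor $\lambda_i\in[0,1]$, taken to be $0$ if they all vanish. Brouwer's theorem provides a solution. With $\rho_j=\xi_j(j)$, uniqueness in (A4) gives $\xi_i(j)=\Gamma_{ij}\rho_j$.

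Let $\beta_i>0$ and $\bar h_i=\sum_jH_{ij}\rho_je_j$. By (A5), $\xi_i$ is the projection of $(1-\beta_i)\xi_i+\beta_i\bar h_i$. Consequently $\bar P_i\bar h_i=\xi_i=\delta_i\bar h_i+\rho_ie_i$. As $\bar h_i(i)=0$ and $\|\bar h_i\|=\sigma_i$, (A8) completes the proof. □

*Proof of Proposition 2:* Rescale the sets, and apply Lemma 1 to POCS with $\gamma=1$. Suppose that, say, $\beta_1=0$. Then $\lambda_2=\cdots=\lambda_m=1$, and $\lambda_1<1$ because the $\xi_i$ do not all coincide. Hence $\beta_2>0$, $\sigma_2>0$, and $\delta_2=1$, which is impossible. We therefore have a state. Some $\rho_j$ is positive, as otherwise every $\xi_i$ is $0$. Then $\sigma_{j+1}>0$, hence $\rho_{j+1}>0$, and so on around the cycle. □

### B. An Approximate Equilibrium

The next construction adapts the iterative conditioning of Bolthausen [4], with martingale increments as in [16].

*Lemma 2:* Consider a state with $\beta_i\ge\varepsilon$ and $\sigma_i,\rho_i\le1/\varepsilon$. There exist independent white noises $(\nu_{ij})_{i\ne j}$ and mutually orthogonal random vectors $\omega_j$, with $\rho_j^2-1/N\le\|\omega_j\|^2\le\rho_j^2$, such that, with high probability,

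$$U_j\omega_j=r_j+O(\varepsilon_N),\qquad U_i\omega_j=\rho_j\nu_{ij}+O(\varepsilon_N)\quad(i\ne j),\tag{A9}$$

where $h_i=\sum_{j\ne i}H_{ij}\rho_j\nu_{ij}$ and $r_i=Q_ih_i-\delta_ih_i$.

*Proof: Step 1 (variances).* Let $\pi$ be the stationary distribution of $W$. Let $x$ be the $j$th column of $\Gamma$, and let $y=\gamma Wx-x$. Jensen's inequality gives $\sum_i\pi_i(x_i+y_i)^2\le\sum_i\pi_ix_i^2$, whence $\sum_i\pi_ix_iy_i\le-\pi_jy_j^2/2$. By (A5), $x_j=1$, $y_j=-\beta_j$, and $x_iy_i=\beta_i\delta_i\kappa_iH_{ij}^2$ for $i\ne j$. Therefore

$$\sum_i\pi_i\beta_i\,\delta_i\kappa_iH_{ij}^2\le(1-\varepsilon/2)\pi_j\beta_j.\tag{A10}$$

Let $f\in\prod_j[0,\rho_j^2]$. Split a noise of energy $\sigma_i^2$ into independent observed and hidden noises, the latter of energy $\sum_jH_{ij}^2f_j$. Let $F_i(f)$ be the mean squared error of the conditional expectation of the distortion, given the observed part. Then $F_i$ is nondecreasing and at most $\rho_i^2$. Applying (A2) to two independent copies of the hidden part gives

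$$F_i(f)\le\delta_i\kappa_i\sum_jH_{ij}^2f_j.\tag{A11}$$

Start from $f^0=(\rho_j^2)_j$. At step $n\equiv j \pmod m$, replace the $j$th coordinate by $f_j^n=F_j(f^{n-1})$, and put $\mu_n=(f_j^{n-1}-f_j^n)^{1/2}$. By induction, $F(f^n)\le f^n\le f^{n-1}$, and thus $f^{n+m}\le F(f^n)$. By (A10) and (A11), every $m$ steps multiply $\sum_j\pi_j\beta_jf_j^n$ by at most $1-\varepsilon/2$. Hence $\max_jf_j^K\le1/N$ for some positive multiple $K=O(\ln N)$ of $m$. For $K<n\le K+m$ and $n\equiv j$, put $\mu_n=(f_j^K)^{1/2}$.

We shall construct independent white noises $\nu_{i,n}$ $(n\le K+m,\ n\not\equiv i)$ and define

$$\rho_j\nu_{ij}=\sum_{n\equiv j}\mu_n\nu_{i,n}.$$

If $\rho_j=0$, $\nu_{ij}$ is a fresh white noise. For $n\equiv j$, $n\le K$, let $r^n$ be the conditional expectation of $r_j$ given the noises with second index less than $n$. Let $D_n=r^n-r^{n-m}$, where $r^{n-m}=0$ if $n\le m$. Then $D_n$ is a fixed $O(1)$-Lipschitz function of those noises, and

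$$[\![r_j-r^n]\!]^2=f_j^n,\qquad[\![D_n]\!]=\mu_n.\tag{A12}$$

*Step 2 (exploration).* We construct orthonormal vectors $b_1,\dots,b_K$ and reveal their images under all the $U_i$. At step $n\equiv j$, let $E=\operatorname{span}\{b_1,\dots,b_{n-1}\}$. Given the past, the restrictions of the $U_i$ to $E^\perp$ are independent uniform isometries onto the spaces $(U_iE)^\perp$. By invariance of Haar measure, this persists when we reveal the image or preimage of a vector already determined.

Choose a unit vector $u\perp U_jE$ such that $D_n\in U_jE+\mathbb R_+u$, and reveal $b_n=U_j^\top u$. For each $i\ne j$, reveal $U_ib_n$, which is uniform on the unit sphere of $(U_iE)^\perp$. Take a fresh white noise $\nu'$ and set

$$\nu_{i,n}=P_{U_iE}\nu'+\|\nu'-P_{U_iE}\nu'\|\,U_ib_n.\tag{A13}$$

This is a white noise independent of the past. Since $\dim E=O(\ln N)$,

$$U_ib_n=\nu_{i,n}+O(\eta_N).\tag{A14}$$

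The noises with $n>K$ are chosen fresh.

*Step 3 (errors).* Let $n\equiv j$ and $k<n\le K$. We claim that $\langle D_n\mid U_jb_k\rangle=O(\eta_N)$.

If $k\not\equiv j$, then $\mathsf E\langle D_n\mid\nu_{j,k}\rangle=0$ by (A1), and (A3) and (A14) apply. If $k\equiv j$, then $U_jb_k$ is determined before any noise of step $n-m$ is drawn. Given that past, $D_n$ is a centered Lipschitz function of the later noises, and concentration applies.

It follows that $\|P_{U_jE}D_n\|=O(\sqrt K\eta_N)$. Since $\|D_n\|=\mu_n+O(\eta_N)$,

$$D_n=\mu_nU_jb_n+O(\sqrt K\eta_N).\tag{A15}$$

Set $\omega_j=\sum_{n\equiv j,\,n\le K}\mu_nb_n$, so that $\|\omega_j\|^2=\rho_j^2-f_j^K$. Sum (A15), and sum (A14) with weights $\mu_n$. The remaining terms are $O(\eta_N)$, by (A3), (A12), and $f_j^K\le1/N$. As $K^{3/2}\eta_N=O(\varepsilon_N)$, (A9) follows. □

Put $x_i^\circ=\sum_j\Gamma_{ij}\omega_j$ and $\xi_i=\sum_j\Gamma_{ij}\rho_je_j$. The Gram matrices of these two families differ by $O(1/N)$. By (A5) and (A9),

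$$\begin{aligned}U_ix_i^\circ&=Q_ih_i+O(\varepsilon_N),\\ U_i\Big(\gamma\sum_jW_{ij}x_j^\circ\Big)&=(1-\beta_i)Q_ih_i+\beta_ih_i+O(\varepsilon_N).\end{aligned}\tag{A16}$$

The point $(1-\beta_i)Q_ih_i+\beta_ih_i$ has projection $Q_ih_i$ onto $C_i$. Hence $x_i^\circ=P_i(\gamma\sum_jW_{ij}x_j^\circ)+O(\varepsilon_N)$.

*Proof of Theorem 1:* Existence follows from Brouwer's theorem and Lemma 1. Give $\mathcal H^m$ the norm $(\sum_i\pi_i\|x_i\|^2)^{1/2}$, and let $\mathbf T$ be the map defined by the right-hand side of (4).

Suppose that $\mathbf Tx=x$ and $\|\mathbf Tx'-x'\|\le s$. Put $v=x'-x$ and $v'=\mathbf Tx'-x$. Firm nonexpansiveness gives $\|v'\|^2+\|Wv-v'\|^2\le\|Wv\|^2\le\|v\|^2$. Hence $\|Wv-v\|\le s+\sqrt{2s\|v\|}$. Since the kernel of $\mathrm{Id}-W$ consists of the constant vectors,

$$\|v_i-v_j\|\le c_W\big(s+\sqrt{s\|v\|}\big),\tag{A17}$$

where $c_W$ depends only on $W$. The same holds for the reduced sets. In particular, the differences $\xi_i-\xi_j$ do not depend on the reduced equilibrium, which we may take in the cube.

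Fix $\gamma<1$. The solution $\xi^\gamma$ of Lemma 1 yields a state with $\beta_i\ge1-\gamma$ and $\sigma_i\le\sqrt m/(1-\gamma)$. Let $x^\circ$ be the corresponding family above. Then (A17) applies to $\xi^\gamma$ with $s=(1-\gamma)\sqrt m$. With high probability, it applies to $x^\circ$ with $s=2(1-\gamma)\sqrt m$, once $N$ is large. In both cases $\|v\|\le2\sqrt m$. The Gram matrices of $\xi^\gamma$ and $x^\circ$ differ by $O(1/N)$. Choosing first $\gamma$ close to 1 and then $N$ large gives (7). □

### C. Absence of Flat Directions

We use Gordon's comparison theorem [12], [17] in the following form. Let $G$ be a $k\times n$ matrix, and let $g\in\mathbb R^n$ and $z\in\mathbb R^k$, all with independent standard Gaussian entries. For compact $A\subset\mathbb R^n\times\mathbb R^k$,

$$\mathsf P\{\exists(x,b)\in A:Gx=b\}\le2\,\mathsf P\big\{\exists(x,b)\in A:\big\|b-\|x\|z\big\|\le\langle g\mid x\rangle\big\}.\tag{A18}$$

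This is the comparison of $\langle u\mid Gx\rangle+g_0\|x\|$ with $\|x\|\langle z\mid u\rangle-\langle g\mid x\rangle$, indexed by $(x,b)\in A$ and unit vectors $u$, at the thresholds $\langle u\mid b\rangle$. The factor 2 removes the scalar Gaussian variable $g_0$.

*Lemma 3:* For $\zeta\in\,]0,1[$, there exist $L$ and $c$, depending only on $\zeta$, with the following property. Let $n\ge c$, let $U$ be a Haar matrix of size $n$, and let $\mathcal V,\mathcal W$ be independent uniform $L$-dimensional subspaces of $\mathbb R^n$. For every compact set $A$ of pairs with $\|x\|=\|y\|\le1$,

$$\begin{aligned}&\mathsf P\{\exists(x,y)\in A:Ux=y\}\\&\quad\le c\,\mathsf P\{\exists(x,y)\in A:\|P_{\mathcal V}x\|^2+\|P_{\mathcal W}y\|^2\ge\|x\|^2-\zeta\}+ce^{-n/c}.\end{aligned}$$

*Proof:* Choose an integer $M$ such that $\theta=2/\sqrt M\le\zeta/6$. Put $L=M^2-M$ and $k=\lfloor n/M^2\rfloor$. Let $\Theta$ be an independent Haar matrix, so that $V=\Theta U$ is independent of $\Theta$. Split the first $Lk$ rows of $\Theta$ and $V$ into blocks $\Theta_j$ and $V_j$ of $k$ rows. The remainder $\Theta_0$ has between $n/M$ and $2n/M$ rows.

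Let $A'=\{(x,y)\in A\mid\|\Theta_0y\|\le\theta\}$. For $0\le l\le L$, let $p_l$ be the probability that some $(x,y)\in A'$ satisfies

$$\begin{aligned}d(\Theta_jy,\mathbb Rz_j)&\le(1+\theta)|\langle v_j\mid x\rangle|+\theta\|\Theta_jy\|&&(1\le j\le l),\\ V_jx&=\Theta_jy&&(j>l).\end{aligned}\tag{A19}$$

Here $v_1,\dots,v_l$ and the rows of $V_{l+1},\dots,V_L$ form a uniform orthonormal system. This system, $\Theta$, and the standard Gaussian vectors $z_j\in\mathbb R^k$ are independent. Markov's inequality, applied to $\|\Theta_0y\|^2$ given $U$, shows that the probability to be bounded is at most $2p_0$.

In $p_{l-1}$, condition on everything except $V_l$. Its rows form a uniform frame in a known subspace $F$ of dimension $n'\ge n/M\ge Mk$. Thus $V_l=(GG^\top)^{-1/2}GP_F$, where $G:F\to\mathbb R^k$ is standard Gaussian. Except with exponentially small probability, the singular values of $G/\sqrt{n'}$ lie in $[1-\theta,1+\theta]$ [9, Th. II.13]. Then $V_lx=\Theta_ly$ implies

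$$GP_Fx=\sqrt{n'}\,b\quad\text{for some $b$ with}\quad\|b-\Theta_ly\|\le\theta\|\Theta_ly\|.$$

By (A18), at the cost of a factor 2, this equation can be replaced by $\sqrt{n'}\,d(b,\mathbb Rz_l)\le\langle g\mid x\rangle$, where $g$ is standard Gaussian in $F$. Put $v_l=g/\|g\|$. Since $\|g\|\le(1+\theta)\sqrt{n'}$ except with exponentially small probability, $p_{l-1}\le2p_l+ce^{-n/c}$.

Finally, $\mathcal V=\operatorname{span}\{v_j\}$ and $\mathcal W=\operatorname{span}\{\Theta_j^\top z_j\}$ are independent and uniform. For $l=L$, (A19) gives $d(y,\mathcal W)\le\|P_{\mathcal V}x\|+3\theta$. Hence $d(y,\mathcal W)^2\le\|P_{\mathcal V}x\|^2+6\theta$, which is the required inequality. □

For the rest of this subsection, assume the hypotheses of Theorem 2. From $\Lambda\le\exp(-(1-\Lambda)\sum_i\kappa_i)$ and $e^{-t}\le1/(1+t)$, we get $\Lambda\le1/(1+\varepsilon)$. Then (A7) gives $\beta_i\ge1-\exp(-\varepsilon^2/(1+\varepsilon))$. Also $\rho_i\le\sigma_{i+1}\le1/\varepsilon$. Thus Lemma 2 applies, and we keep the notation of its proof, with $E=\operatorname{span}\{b_1,\dots,b_K\}$.

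Call $v\in\mathcal H$ *$\varphi$-flat* if

$$(\forall i\in I)\quad\|Q_i(h_i+U_iv)-Q_ih_i-U_iv\|\le\varphi\|v\|.\tag{A20}$$

The idea of applying a comparison inequality after an iterative conditioning comes from Celentano [6].

*Lemma 4:* Let $R\ge1$ depend only on $m$ and $\varepsilon$. There is $\varphi>0$, depending only on $m$ and $\varepsilon$, such that, with high probability, no $v$ with $\varepsilon_N\le\|v\|\le R$ is $\varphi$-flat.

*Proof:* Let $\zeta>0$ be small and $\varphi=\zeta^4/R$. We take $N$ large in terms of $\zeta$. Except in probabilities, the implied constants below do not depend on $\zeta$.

*Step 1 (comparison).* Consider the compact set of tuples $(s,v,v_1,\dots,v_m)$, where $s\in[\varepsilon_N,R]$, the vectors have norm 1, and

$$\|Q_i(h_i+sv_i)-Q_ih_i-sv_i\|\le\varphi s,\qquad P_{U_iE}v_i=U_iP_Ev.\tag{A21}$$

We must exclude tuples with $v_i=U_iv$ for all $i$. Condition on the exploration and the noises, and apply Lemma 3 in turn to the restrictions of $U_1,\dots,U_m$ to $E^\perp$. This produces independent uniform $L$-dimensional subspaces $\mathcal V_i\subset E^\perp$ and $\mathcal W_i\subset(U_iE)^\perp$. Set

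$$\mathcal V_i^+=\mathcal V_i+\operatorname{span}\{b_n\mid n\equiv i\},\qquad\mathcal W_i^+=\mathcal W_i+\operatorname{span}\{U_ib_n\mid n\not\equiv i\}.$$

After adding $\|P_Ev\|^2$ to both sides of the inequalities of Lemma 3, it suffices to show that, with high probability, no tuple satisfies

$$(\forall i\in I)\quad\|P_{\mathcal V_i^+}v\|^2+\|P_{\mathcal W_i^+}v_i\|^2\ge1-\zeta.\tag{A22}$$

With high probability, the $\mathcal V_i$ are nearly orthogonal, so that

$$\sum_i\|P_{\mathcal V_i^+}v\|^2\le1+\zeta.\tag{A23}$$

As in (A13), turn a uniform orthonormal basis of $\mathcal W_i$ into $L$ further independent white noises. Let $\mathcal N_i$ be the space of noises spanned by these and the $\nu_{i,n}$. It has dimension $O(\ln N)$ and contains $h_i$. By (A3), $\|\nu\|\le2[\![\nu]\!]$ for all $\nu\in\mathcal N_i$. Let $\mathcal N_i'$ be the set of white noises in $\mathcal N_i$ that are independent of $h_i$, and let $\chi_i=\langle v_i\mid h_i\rangle/\sigma_i$. By (A14),

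$$\|P_{\mathcal W_i^+}v_i\|^2\le\chi_i^2+\max_{\nu\in\mathcal N_i'}\langle v_i\mid\nu\rangle^2+\zeta.\tag{A24}$$

*Step 2 (correlation of a flat vector with noise).* Let $\tau$ be a power of 2 in $[\zeta^2s/(2R),\zeta^2s/R]$. For $\nu\in\mathcal N_i'$, put $X=Q_i(h_i+\tau\nu)-Q_ih_i$.

The noise $h'=(1-\tau^2/\sigma_i^2)^{1/2}h_i+\tau\nu$ has energy $\sigma_i^2$, and $[\![h_i+\tau\nu-h']\!]=O(\tau^2)$. Its distortion $r'$ satisfies $\mathsf E\langle r'-r_i\mid r_i\rangle=-[\![r'-r_i]\!]^2/2$. Thus (A1) and (A2) give

$$[\![X]\!]\le\sqrt{\delta_i}\,\tau+O(\tau^2),\qquad\mathsf E\langle X\mid h_i\rangle=O(\tau^2),\qquad\mathsf E\langle X\mid r_i\rangle=O(\tau^2).$$

There are $O(\ln N)$ values of $\tau$, and $\eta_N/\tau\to0$ uniformly. A $\zeta^2$-net of $\mathcal N_i'$ has size polynomial in $N$. Hence (A3) and nonexpansiveness give, simultaneously for all $\tau$ and $\nu$,

$$\|X\|\le(\sqrt{\delta_i}+O(\zeta^2))\tau,\qquad|\langle X\mid h_i\rangle|+|\langle X\mid r_i\rangle|=O(\zeta^2\tau).\tag{A25}$$

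Write $Q_i(h_i+sv_i)-Q_ih_i=sv_i+p$, with $\|p\|\le\varphi s$. Firm nonexpansiveness, applied to $h_i+\tau\nu$ and $h_i+sv_i$, reads

$$\langle X-sv_i-p\mid\tau\nu-X+p\rangle\ge0.$$

Therefore $s\langle v_i\mid\tau\nu-X\rangle\le O(\tau^2+\varphi s^2)$, i.e.,

$$\langle v_i\mid\nu\rangle\le\langle v_i\mid X\rangle/\tau+O(\zeta^2).\tag{A26}$$

Define $a\in\mathbb R^m$ by $a_j=\langle v\mid\omega_j\rangle/\rho_j$ if $\rho_j\ge\zeta$, and $a_j=0$ otherwise. Then $\|a\|\le1$. By (A1), (A3), (A9), and (A21), the vector

$$v_i'=v_i-\chi_ih_i/\sigma_i-a_ir_i/\rho_i$$

satisfies $\|v_i'\|^2=1-\chi_i^2-a_i^2+O(\zeta)$. By (A25) and (A26), $\langle v_i\mid\nu\rangle\le\sqrt{\delta_i}\|v_i'\|+O(\zeta)$, and the same holds for $-\nu$. Inserting this in (A24) and (A22) yields

$$\|P_{\mathcal V_i^+}v\|^2\ge a_i^2+\kappa_i(1-\chi_i^2-a_i^2)-O(\zeta).\tag{A27}$$

The vector $z_i=\sigma_i^{-1}\sum_jH_{ij}\rho_je_j$ has norm 1 and is orthogonal to $e_i$. By (A9) and (A21), $\chi_i=\langle a\mid z_i\rangle+O(\zeta)$. With $Z_i=\operatorname{span}\{e_i,z_i\}$, we therefore have

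$$1-\chi_i^2-a_i^2=1-\|a\|^2+d(a,Z_i)^2+O(\zeta).$$

Summing (A27), and using (A23) and (11), we obtain

$$\varepsilon(1-\|a\|^2)+\sum_i\kappa_i\,d(a,Z_i)^2=O(\zeta).\tag{A28}$$

*Step 3 (three constraints).* Mark three indices as in (11). Given $j\in I$, let $l$ and $i$ be the first and second marked indices after $j$ in the cyclic order. Since $\Gamma_{i-1,j}=\Gamma_{i-1,l}\Gamma_{lj}$, the linear form $a\mapsto a_j-\Gamma_{lj}\rho_ja_l/\rho_l$ vanishes on $Z_i$. Its norm is $O(1)$, and (A28) gives

$$a_j=\Gamma_{lj}\,\frac{\rho_j}{\rho_l}\,a_l+O(\sqrt\zeta).\tag{A29}$$

For marked $j$, three applications of (A29) give $a_j=\Lambda a_j+O(\sqrt\zeta)$, whence $a_j=O(\sqrt\zeta)$. By (A29), this extends to all $j$. But (A28) also gives $\|a\|^2=1-O(\zeta)$, a contradiction for small $\zeta$. □

*Proof of Theorem 2:* Put

$$y_i=U_i^\top Q_ih_i,\qquad u_i=(1-\beta_i)y_i+\beta_iU_i^\top h_i.$$

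Then $P_iu_i=y_i$ and, by (A16), $u_i=y_{i-1}+O(\varepsilon_N)$. Choose $R=O(1)$ such that $R\ge1/\varepsilon+\|y_m\|$ with high probability.

Consider one sweep $x_i'=P_ix_{i-1}'$, $1\le i\le m$, from $x_0'=x$. With $y_0=y_m$, put $v_i=x_i'-y_i$, $p_i=x_{i-1}'-u_i-v_i$, and $s=\|v_0\|$. By firm nonexpansiveness,

$$\|v_i\|^2+\|p_i\|^2\le(\|v_{i-1}\|+O(\varepsilon_N))^2.\tag{A30}$$

Let $\theta\in\,]0,1[$, and suppose that $\varepsilon_N/\theta\le s\le R$ and $\|v_m\|\ge(1-\theta)s$. Summing (A30) gives $p_i=O(\sqrt\theta s)$, and hence $v_i-v_0=O(\sqrt\theta s)$. The vector

$$x_{i-1}'-x_i'=\beta_i(U_i^\top h_i-y_i)+p_i$$

is normal to $S_i$ at $x_i'$. Dividing it by $\beta_i$, we find $P_i(U_i^\top h_i+v_i+p_i/\beta_i)=y_i+v_i$. Thus $v_0$ is $O(\sqrt\theta)$-flat. For a small fixed $\theta$, this contradicts Lemma 4.

Using (A30) when $s<\varepsilon_N/\theta$, we conclude that, for some $c_1=O(1)$,

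$$\|x-y_m\|\le R\ \Rightarrow\ \|Tx-y_m\|\le\max\{(1-\theta)\|x-y_m\|,\ c_1\varepsilon_N\}.\tag{A31}$$

The ball of center $y_m$ and radius $c_1\varepsilon_N$ is invariant under $T$, so it contains a fixed point. By (A31), it contains every fixed point within distance $R$ of $y_m$. As $\operatorname{Fix}T$ is convex, it contains all of them. Now (A31) gives ii). By (A30) and (A16), every cycle satisfies $x_i=x_i^\circ+O(\varepsilon_N)$, and (A9) gives (13). □

### D. Proximity of the Cycle

*Proof of Theorem 3:* We begin with a deterministic inequality, akin to the loss bounds in [8]. Given a cycle, let $n_i=x_{i-1}-x_i$. For every $z\in\mathcal H$,

$$\frac12\sum_i\|n_i\|^2=\sum_i\langle n_i\mid z-x_i\rangle\le\sum_i\langle n_i\mid z-P_iz\rangle.$$

By Cauchy–Schwarz,

$$\sum_i\|x_i-x_{i-1}\|^2\le4\Psi^\star.\tag{A32}$$

Next, let $\xi_l=\sum_i\Gamma_{li}\rho_ie_i$ and $A_i=\beta_i^2\rho_i^2$. For POCS, $1-\beta_i=\Gamma_{i-1,i}\le\Gamma_{li}\le1$. Hence

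$$\|\xi_l-\xi_j\|^2\le\sum_iA_i\le\sum_i\|\xi_i-\xi_{i-1}\|^2.\tag{A33}$$

i) We have $\Psi(x_l)\le\sum_{j\ne l}\|x_l-x_j\|^2$. Apply (A33) to the reduced cycle of Lemma 1, and then use Theorem 1 and (A32).

ii) The Gram matrices of $(x_i)$ and $(\xi_i)$ differ by $O(\varepsilon_N)$. It therefore suffices to treat each index $l$ such that $\|\xi_l\|^2\le\min_i\|\xi_i\|^2+O(\varepsilon_N)$.

Fix $j\ne l$, and drop this index from $\beta,\delta,\kappa,\rho,\sigma,h,r$. Let $\mu=\Gamma_{lj}\in[1-\beta,1]$ and $\bar h=\sum_iH_{ji}\rho_ie_i$, so that $\|\bar h\|=\sigma$. By (A5),

$$\xi_j=\rho e_j+\delta\bar h,\qquad\xi_{j-1}=(1-\beta)\rho e_j+(\delta+\beta\kappa)\bar h,\qquad\xi_l=\mu\rho e_j+p,$$

where $\bar h$ and $p$ are orthogonal to $e_j$ and have nonnegative coordinates. In particular,

$$\|\xi_j-\xi_{j-1}\|^2=A_j+B_j,\qquad\text{where }B_j=\beta^2\kappa^2\sigma^2.$$

Comparing $\|\xi_l\|$ with $\|\xi_{j-1}\|$ gives $\|p\|\le(\delta+\beta\kappa)\sigma+O(\varepsilon_N)$. Shortening $p$ by $O(\varepsilon_N)$ changes the estimates below by $O(\varepsilon_N)$, so we may assume that

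$$\|p\|\le(\delta+\beta\kappa)\sigma.\tag{A34}$$

To each $u\in\mathbb R^m$ orthogonal to $e_j$, associate the noise $\tilde u=\sum_{i\ne j}u(i)\nu_{ji}$. By (13), $U_jx_l=\mu r+\tilde p+O(\varepsilon_N)$. If $\|u\|\le\sigma$, write $u=\alpha\bar h+(1-\alpha)u'$, with $\alpha\in[0,1]$, $u'\perp e_j$, and $\|u'\|=\sigma$. Let $r'$ be the distortion of $\tilde u'$. The point $Y=\alpha Q_jh+(1-\alpha)Q_j\tilde u'$ lies in $C_j$, and (A1) gives

$$[\![\mu r+\tilde p-Y]\!]^2=\|p-\delta u\|^2+(1-\mu)^2\rho^2+(\mu-\alpha)(1-\alpha)[\![r-r']\!]^2.$$

We have $\mu-\alpha\le\mu(1-\alpha)$ and $(1-\alpha)\|u'-\bar h\|=\|u-\bar h\|$. Thus (A2) and (A3) yield

$$\begin{gathered}d(x_l,S_j)^2\le A_j+J(u)+O(\varepsilon_N),\\ \text{where }J(u)=\|p-\delta u\|^2+\mu\delta\kappa\|u-\bar h\|^2.\end{gathered}\tag{A35}$$

We choose $u$ according to the value of $\theta=\delta+\mu\kappa$.

- If $\theta<1/2$, take $u=p/(\delta+\beta\kappa)$. By (A34) and $\langle u\mid\bar h\rangle\ge0$, $J(u)\le B_j+2\mu\delta\kappa\sigma^2$. Here $\mu\delta\kappa\le\theta^2/4<1/16$ and $\beta\kappa\ge1-\theta>1/2$. Hence $J(u)\le3B_j/2$.
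- If $\theta\ge1/2$, put $u_0=(p+\mu\kappa\bar h)/\theta$. Then $J(u)=\delta\theta\|u-u_0\|^2+(\mu\kappa/\theta)\|p-\delta\bar h\|^2$, and $\|u_0\|\le\sigma+\beta\kappa\sigma/\theta$ by (A34). Let $u$ be the projection of $u_0$ onto the ball of radius $\sigma$. Then $J(u)\le B_j+2\mu\kappa\|\xi_l-\xi_j\|^2$.

By (A7), $\sum_j\Gamma_{lj}\kappa_j=1$, as the sum telescopes. Summing (A35) over $j$, and using (A33) and (A32), we obtain

$$\begin{aligned}\Psi(x_l)&\le3\sum_jA_j+\frac32\sum_jB_j+O(\varepsilon_N)\\&\le3\sum_j\|x_j-x_{j-1}\|^2+O(\varepsilon_N)\le12\,\Psi^\star+O(\varepsilon_N).\end{aligned}$$

iii) Let $\Theta$ be the cyclic shift $e_i\mapsto e_{i+1}$, and let $\xi$ be a fixed point of $\Theta^{-1}\bar P_1$ in $[0,1]^m$. Then $\xi_i=\Theta^i\xi$ is a reduced cycle, and its parameters $\lambda,\beta,\rho\in[0,1]$ in Lemma 1 do not depend on $i$.

Fix $\varepsilon'>0$ small in terms of $m$ and $\varepsilon$. If $\beta\rho\le\varepsilon'$, then (A33) and Theorem 1 give $\Psi(x_l)\le\varepsilon$ for all $l$. Otherwise $\beta,\rho\ge\varepsilon'$, and we have a state with

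$$\lambda^{m-1}\le1-\varepsilon',\qquad\kappa=\frac1{1+\lambda+\cdots+\lambda^{m-1}},\qquad\rho\le\sigma\le\frac{\sqrt m}{\beta}.$$

Thus (11) holds with a parameter depending only on $m$ and $\varepsilon$. All the $\xi_l$ have the same norm, so the proof of ii) applies to every $l$. □
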